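\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\R{\mathbf{R}}
\def\M{\mathcal{M}}
\def\X{\mathcal{X}}
\def\PC{\mathcal{P}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\centerline{\Large\bf Solving path-dependent kinetic equations}
\smallskip
\centerline{\Large\bf by a single duality estimate}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorems of Kolokoltsov and Yang on kinetic
equations whose generators are bounded, are Lipschitz in the path of the
solution, and generate propagators preserving a bounded closed convex set.
One duality estimate and one weighted contraction yield local well-posedness
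in general and global well-posedness in the adapted and path-independent
cases. Under their compactness assumption the same estimate yields global
existence. One constant drops out of the locality condition.
\end{abstract}

\section{Introduction}

Let $\B$ be a Banach space, $\B^*$ its dual and $(f,\mu)$ the pairing between
them. Let $\D$ be a dense subspace of $\B$, complete for a norm
$\|\cdot\|_\D\ge\|\cdot\|_\B$, so that $\B^*$ embeds in $\D^*$. A norm without
a subscript is always that of $\D^*$. Given $T>0$ and a set $\M\subset\B^*$
that is closed in $\D^*$, we write $\X$ for the set of $\D^*$-continuous
curves $\xi:[0,T]\to\M$, and $\X_\mu$ for the subset where $\xi_0=\mu$. Both
are complete for the distance $\|\xi-\eta\|_\infty=\max_t\|\xi_t-\eta_t\|$.

Suppose that a bounded linear operator $A[t,\xi]:\D\to\B$ is given for each
$t\in[0,T]$ and $\xi\in\X$. The {\it path-dependent kinetic equation} is the
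problem
\begin{equation}\label{kin}
\frac{d}{dt}(f,\mu_t)=(A[t,\mu_\cdot]f,\mu_t)\quad(f\in\D),\qquad \mu_0=\mu,
\end{equation}
for an unknown curve $\mu_\cdot\in\X$. It is called {\it adapted} if
$A[t,\xi]$ is determined by the restriction of $\xi$ to $[0,t]$, and
{\it path-independent} if it is determined by $\xi_t$. Path-independent
equations describe nonlinear Markov processes, see \cite{Ko10}. Dependence on
the future appears in mean field games, where a player's optimal control
responds to the distribution of the other players at later times, see
\cite{KLY}.

Kolokoltsov and Yang \cite{KY} proved four theorems on \eqref{kin} for bounded
Lipschitz generators with suitable propagators: local well-posedness, global
well-posedness in the two special cases just named, and global existence under
a compactness assumption. Their argument continues \cite{Ko10,Ko11,KLY}. For
later developments see the book \cite{Ko19} and, for semilinear equations with
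a smoothing semigroup, the paper \cite{KT}.

The proofs in \cite{Ko11,KLY,KY} start from an integral formula for the
difference of two propagators, which gives a contraction for small times. To
know that every weak solution is a fixed point of this contraction one needs a
second ingredient, uniqueness for the linear weak equation. This is
Theorem 2.1(ii) of \cite{Ko11}, and it is used tacitly in \cite{KY}.
Dependence on the initial data then comes from a further decomposition. The
path-independent case is treated by continuation, and the adapted case by
successive approximations with factorial bounds, followed by Gronwall's lemma.

Our observation is that the second ingredient makes the others unnecessary.
Linear uniqueness is proved by pairing a weak solution with a solution of the
backward equation. If the two are allowed to have {\it different} generators,
the same scalar calculation gives an estimate that contains the contraction
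property, uniqueness and stability together. After a suitable choice of
weight, the local and the global well-posedness theorems have one and the same
proof. We use no formula for a difference of propagators, no separate linear
theory, no continuation and no Gronwall lemma. The only results quoted in the
proofs of the four theorems are the fixed point theorems of Banach and
Schauder.

The tools are classical. Testing against the backward equation is Holmgren's
method, which has been applied to concrete nonlinear equations for measures
in, for example, \cite{GLM,MRS}. The calculation closest to ours is the proof
of Theorem 2.1(ii) in \cite{Ko11}. Weighted norms are due to Bielecki
\cite{Bi}. The fixed point map and the use of Schauder's theorem are those of
\cite{KY}. What is contributed here is the reduction of all four theorems to
one estimate.

Section \ref{main} states the theorems and Section \ref{proofs} proves them.
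Section \ref{markov} checks the compactness assumption for a class of
L\'evy--Khintchine generators. Section \ref{examples} gives examples showing
that the constants in the local theorem cannot be improved in general.

\section{Main results}\label{main}

We first fix the terminology. A {\it backward propagator} in $\B$ is a family
of bounded linear operators $U^{t,r}$, $0\le t\le r\le T$, with $U^{t,t}=I$
and $U^{t,s}U^{s,r}=U^{t,r}$. Its dual is $\tilde U^{r,t}=(U^{t,r})^*$.
Let $A_t:\D\to\B$ be bounded operators, strongly continuous in $t$ outside a
null set $S$, which we call {\it exceptional}. They {\it generate} a strongly
continuous backward propagator on $\D$ if the latter leaves $\D$ invariant
and, for $f\in\D$ and $s\notin S$,
\begin{equation}\label{gen}
\frac{d}{ds}U^{t,s}f=U^{t,s}A_sf,\qquad
\frac{d}{ds}U^{s,r}f=-A_sU^{s,r}f
\end{equation}
in the norm of $\B$.

As usual, a differential equation holding almost everywhere is an equation for
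absolutely continuous functions. This applies to the curves in \eqref{gen} and
to the functions $(f,\mu_t)$ in \eqref{kin}. It is automatic when the equation
holds everywhere with a bounded right-hand side. The convention is implicit in
\cite{KY}, where these equations are integrated; without it Cantor's function
would solve $\dot\mu_t=0$.

\begin{theorem}[local well-posedness, path-dependent case]\label{local}
Let $\M\subset\B^*$ be convex and closed in $\D^*$, with
$\|\mu\|_{\B^*}\le K$ on $\M$. Assume that

(i) for all $t\in[0,T]$ and $\xi,\eta\in\X$,
\[
\|A[t,\xi]\|_{\D\to\B}\le c_1,\qquad
\|A[t,\xi]-A[t,\eta]\|_{\D\to\B}\le c_1\|\xi-\eta\|_\infty;
\]

(ii) for each $\xi\in\X$ the family $A[t,\xi]$ generates on $\D$ a strongly
continuous backward propagator $U^{t,r}[\xi]$, whose dual preserves $\M$, and
$\|U^{t,r}[\xi]\|_{\D\to\D}\le c_2$.

Put $L=c_1c_2K$. If $LT<1$, then for each $\mu\in\M$ problem \eqref{kin} has
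exactly one solution $\Phi^t(\mu)$ in $\M$. For $s,t\in[0,T]$ and
$\mu,\mu'\in\M$,
\begin{align}
\|\Phi^t(\mu)-\Phi^s(\mu)\|&\le c_1K|t-s|,\label{time}\\
\|\Phi^t(\mu)-\Phi^t(\mu')\|&\le\frac{c_2}{1-LT}\,\|\mu-\mu'\|.\label{data}
\end{align}
\end{theorem}

In the next three theorems we keep the assumptions on $\M$ and conditions (i)
and (ii), and $T$ is arbitrary.

\begin{theorem}[global well-posedness, path-independent case]\label{indep}
If the equation is path-independent, then for each $s\in[0,T]$ and $\mu\in\M$
it has exactly one solution $\Phi^{t,s}(\mu)\in\M$, $t\in[s,T]$, equal to
$\mu$ at time $s$. This solution is $c_1K$-Lipschitz in $t$ and
$c_2e^{L(t-s)}$-Lipschitz in $\mu$, in the norm of $\D^*$. Moreover,
$\Phi^{t,r}\circ\Phi^{r,s}=\Phi^{t,s}$ for $s\le r\le t$.
\end{theorem}

\begin{theorem}[global well-posedness, adapted case]\label{adapted}
If the equation is adapted, then for each $\mu\in\M$ it has exactly one
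solution $\Phi^t(\mu)$ in $\M$. This solution satisfies \eqref{time} and
\[
\|\Phi^t(\mu)-\Phi^t(\mu')\|\le c_2e^{Lt}\|\mu-\mu'\|.
\]
\end{theorem}

\begin{theorem}[global existence, path-dependent case]\label{global}
Let $\mu\in\M$. Assume that the set
\begin{equation}\label{comp}
\{\tilde U^{t,0}[\xi]\mu:\ \xi\in\X_\mu\}
\end{equation}
is relatively compact in the norm of $\D^*$ for all $t$ in a dense subset of
$[0,T]$. Then \eqref{kin} has a solution in $\M$ on $[0,T]$.
\end{theorem}

\begin{remark}
These are Theorems 2.1--2.4 of \cite{KY}, with three differences.

(a) A bound $\|U^{t,r}[\xi]\|_{\B\to\B}\le c_3$ is also assumed there, and
$c_3L$ takes the place of $L$. Since $c_3\ge1$, our hypothesis is weaker and
our bounds on the dependence on initial data are at least as good. For Markov
propagators $c_3=1$, and the constants agree.

(b) The constant in \eqref{time} is printed there as $c_1c_2$. That bound
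follows from \eqref{time} when $K\le c_2$, in particular for probability
measures. For $K>c_2$ it can fail, see Example \ref{ex2}.

(c) Condition (i) is written there for curves in $\X_\mu$, but is applied to
curves with different starting points when initial data are compared. We state
it in the form in which it is used, and Example \ref{ex2} shows that this is
necessary. Our proof of existence and uniqueness for a given $\mu$ involves
only curves in $\X_\mu$.
\end{remark}

\section{Proofs of the main results}\label{proofs}

Say that a curve $\nu:[0,T]\to\M$ is {\it driven by} $\xi\in\X$ if it solves
the linear equation
\begin{equation}\label{lin}
\frac{d}{dt}(f,\nu_t)=(A[t,\xi]f,\nu_t),\qquad f\in\D.
\end{equation}
Thus the solutions of \eqref{kin} are the curves in $\X_\mu$ that are driven
by themselves. Integrating \eqref{lin} shows that every driven curve satisfies
\begin{equation}\label{lip}
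\|\nu_t-\nu_s\|\le c_1K|t-s|,
\end{equation}
which already gives \eqref{time}. By the first equation in \eqref{gen}, paired
with $\mu$, the curve
\[
F_\mu(\xi)_t=\tilde U^{t,0}[\xi]\mu
\]
is driven by $\xi$. Hence $F_\mu$ maps $\X_\mu$ to itself, and its fixed
points solve \eqref{kin}.

\begin{prop}\label{key}
Let $\xi,\eta\in\X$, and let $a$ be a continuous function with
$\|A[r,\xi]-A[r,\eta]\|_{\D\to\B}\le a(r)$ for all $r$. If $\nu$ is any curve
driven by $\xi$ and $\mu\in\M$, then
\begin{equation}\label{est}
\|\nu_t-F_\mu(\eta)_t\|\le c_2\|\nu_0-\mu\|+c_2K\int_0^ta(r)\,dr .
\end{equation}
\end{prop}

\begin{proof}
Since $\M$ is bounded and $\D$ is dense, \eqref{lip} makes $\nu$
weak-$*$ continuous in $\B^*$. So the right-hand side of \eqref{lin} is
continuous outside the exceptional set of $A[\cdot,\xi]$, and \eqref{lin}
holds at every time outside this set, for all $f$ at once.

Fix $t$ and $f$ with $\|f\|_\D\le1$. Put $g_r=U^{r,t}[\eta]f$, so that
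$\|g_r\|_\D\le c_2$, and let $\varphi(r)=(g_r,\nu_r)$. Then
\[
\varphi(s)-\varphi(r)=(g_s-g_r,\nu_s)+(g_r,\nu_s-\nu_r).
\]
This is at most $K\|g_s-g_r\|_\B+L|s-r|$ in modulus, so $\varphi$ is
absolutely continuous. For $r$ outside both exceptional sets, divide by $s-r$
and let $s\to r$. Apply \eqref{gen} and weak-$*$ continuity to the first term,
and \eqref{lin} with the fixed test function $g_r$ to the second. This gives
\[
\varphi'(r)=\big((A[r,\xi]-A[r,\eta])g_r,\nu_r\big),
\qquad\text{so}\qquad|\varphi'(r)|\le c_2Ka(r).
\]
Now \eqref{est} follows from the identity
\[
(f,\nu_t-F_\mu(\eta)_t)=(g_0,\nu_0-\mu)+\varphi(t)-\varphi(0).\qedhere
\]
\end{proof}

\medskip\noindent{\bf Proof of Theorems \ref{local} and \ref{adapted}}

Take the constant weight $w(t)=1/(1-LT)$ for Theorem \ref{local}, and
$w(t)=e^{Lt}$ for Theorem \ref{adapted}. In both cases $w$ is nondecreasing
and $L\int_0^tw(r)\,dr\le w(t)-1$. The metric
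\[
d(\xi,\eta)=\max_{t\in[0,T]}\frac{\|\xi_t-\eta_t\|}{w(t)}
\]
is equivalent to the uniform one. By (i) we may take
$a(r)=c_1w(r)\,d(\xi,\eta)$ in Proposition \ref{key}; in the adapted case,
apply (i) to the curves stopped at time $r$. Thus, whenever $\nu$ is driven by
$\xi$,
\begin{equation}\label{master}
\|\nu_t-F_\mu(\eta)_t\|\le c_2\|\nu_0-\mu\|+(w(t)-1)\,d(\xi,\eta).
\end{equation}

Choosing $\nu=F_\mu(\xi)$ shows that $F_\mu$ is a contraction of $(\X_\mu,d)$
with ratio $1-1/w(T)$. Its fixed point $\eta$ solves \eqref{kin}.

Now let $\nu$ be any solution, with any initial value, and choose $\xi=\nu$.
At a time $t$ where the maximum defining $d(\nu,\eta)$ is attained, the
left-hand side of \eqref{master} equals $w(t)\,d(\nu,\eta)$. Therefore
\[
d(\nu,\eta)\le c_2\|\nu_0-\mu\|.
\]
This is both uniqueness and the asserted dependence on the initial data.
\qed

\medskip\noindent{\bf Proof of Theorem \ref{indep}}

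A curve on $[s,T]$ extends to $[0,T]$ by its initial value, so (i) and (ii)
hold on $[s,T]$. Apply Theorem \ref{adapted} on this interval. The restriction
of a solution to $[r,T]$ is again a solution, so the composition rule follows
from uniqueness.
\qed

\medskip\noindent{\bf Proof of Theorem \ref{global}}

Proposition \ref{key} with $a=c_1\|\xi-\eta\|_\infty$ shows that $F_\mu$ is
continuous. Given $\varepsilon>0$, choose an $\varepsilon$-net
$t_1,\dots,t_n$ of $[0,T]$ from the dense set. By \eqref{lip}, any
$\nu,\nu'\in F_\mu(\X_\mu)$ satisfy
\[
\|\nu-\nu'\|_\infty\le\max_i\|\nu_{t_i}-\nu'_{t_i}\|+2c_1K\varepsilon .
\]
The sets \eqref{comp} at the times $t_i$ are totally bounded, so
$F_\mu(\X_\mu)$ is totally bounded. Schauder's theorem states that a
continuous self-map of a nonempty closed convex subset of a Banach space has a
fixed point if its image is relatively compact. It applies to $F_\mu$ on
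$\X_\mu\subset C([0,T],\D^*)$.
\qed

\begin{remark}
The same proof allows a limited dependence on the future. Suppose that
$A[t,\xi]$ is determined by $\xi$ on $[0,\min(t+h,T)]$, where $h>0$ and
$eLh\le1$. With $w(t)=e^{t/h}$ we may take $a(r)=ec_1w(r)\,d(\xi,\eta)$, and
$eL\int_0^tw(r)\,dr\le w(t)-1$. So \eqref{master} holds, and \eqref{kin} is
well posed for every $T$. The bound $1/e$ is the familiar one for ordinary
equations with an advanced argument.
\end{remark}

\section{Nonlinear Markov evolutions and compactness}\label{markov}

Let $\B=C_\infty(\R^d)$ be the space of continuous functions vanishing at
infinity, and let $\M=\PC(\R^d)$ be the set of probability measures. Write
$C^k_\infty$ for the functions whose derivatives of orders $0,\dots,k$ belong
to $\B$. Assume that $C^2_\infty\subset\D\subset C^1_\infty$, with continuous
inclusions, and that for $f\in C^2_\infty$
\begin{equation}\label{LK}
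\begin{split}
A[t,\xi]f(x)={}&\tfrac12(G\nabla,\nabla)f(x)+(b,\nabla f(x))\\
&+\int\big(f(x+y)-f(x)-(\nabla f(x),y)\mathbf 1_{|y|\le1}\big)\,n(dy).
\end{split}
\end{equation}
Here the matrix $G$, the vector $b$ and the L\'evy measure $n$ depend on
$(t,x,\xi)$.

Proposition 4.3 of \cite{KY} verifies the compactness of \eqref{comp} for
initial laws with a finite $p$th moment, using moment estimates for the
associated Markov process. The standard cutoff argument works directly with
the equation and needs no moment of the initial law.

\begin{prop}
Assume (i) and (ii) for the operators \eqref{LK}. Suppose that, for some
$p\in(0,2]$, the quantities $|G|$, $|b|$ and $\int\min(|y|^2,|y|^p)\,n(dy)$
are bounded uniformly in $(t,x,\xi)$. Then the set \eqref{comp} is relatively
compact in $\M$, in the norm of $\D^*$, for all $t\in[0,T]$ and
$\mu\in\PC(\R^d)$.
\end{prop}

\begin{proof}
Choose a smooth compactly supported $\chi$ with $0\le\chi\le1$ and
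$\chi(0)=1$. Put $\chi_R(x)=\chi(x/R)$ for $R\ge1$, and $q=\min(1,p)$. For
$f=\chi_R$ the first two terms in \eqref{LK} are $O(1/R)$. The modulus of the
integrand is at most $C|y|^2R^{-2}$ for $|y|\le1$, and at most
$C\min(1,|y|/R)\le C|y|^pR^{-q}$ for $|y|>1$. Hence
$\|A[t,\xi]\chi_R\|_\B\le C'R^{-q}$, and \eqref{lin} gives
\[
(\chi_R,F_\mu(\xi)_t)\ge(\chi_R,\mu)-C'TR^{-q}.
\]
The right-hand side does not depend on $\xi$ and tends to $1$ as $R\to\infty$.
So the set \eqref{comp} is tight, and by Prokhorov's theorem it is relatively
compact for weak convergence of probability measures. Weak convergence is
uniform over bounded sets of bounded Lipschitz functions
\cite[Theorem 11.3.3]{Du}, and therefore implies convergence in $\D^*$.
\end{proof}

\section{Basic examples}\label{examples}

Generators arising in applications are discussed in Section 5 of \cite{KY}.
The two examples below test the statements themselves. In both,
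$\B=\D=\R^2$ with the Euclidean norm, the dual space is identified with the
complex plane, and all propagators are rotations. Thus $c_2=c_3=1$.

\begin{example}
Let $\M$ be the closed unit disc, and consider
\[
\dot\mu_t=i\,(\operatorname{Im}\mu_T)\,\mu_t,\qquad\mu_0=e^{i\theta}.
\]
Here $c_1=K=L=1$. The solutions are the curves $\mu_t=e^{i(\theta+t\sin x)}$,
one for each real root $x$ of Kepler's equation
\[
x-T\sin x=\theta,
\]
and $\mu_T=e^{ix}$. For $T<1$ we have $x\sim\theta/(1-T)$ as $\theta\to0$, so
the constant in \eqref{data} is attained in the limit. For $T=1$ we have
$x\sim(6\theta)^{1/3}$, and Lipschitz dependence on the initial data fails.
For $T>1$ and $\theta=0$ there are at least three solutions. So the condition
$LT<1$ cannot be relaxed to $LT\le1$, and uniqueness cannot be added to
Theorem \ref{global}.
\end{example}

\begin{example}\label{ex2}
Let $\M$ be the closed disc of radius $K$. For the equation
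$\dot\mu_t=i\mu_t$ we have $c_1=1$, while the solution $Ke^{it}$ moves with
speed $K$. So the constant in \eqref{time} is exact, and it cannot be replaced
by $c_1c_2$ when $K>1$.

Next consider $\dot\mu_t=i\beta(\mu_0)\mu_t$, where $\beta$ is the indicator
function of the upper half-plane. Condition (ii) holds, and (i) holds for
pairs of curves with a common starting point. Yet the solution is
discontinuous in $\mu_0$, however small $T$ is. Thus \eqref{data} requires (i)
for curves with different starting points as well.
\end{example}

\end{document}
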